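# Which Scoring Functions Allow Parallel Feature Selection under Naive Bayes?

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel feature selection, many subsets of features are scored at once and the best features are inferred from the scores. The guarantee of Zhou et al. for this method requires a *separable* scoring function, a property they motivate by the naive Bayes assumption. We determine what this assumption yields for every score that is the expectation of a continuous function $h$ of the log-likelihood ratios, with any number of classes. Such scores include $f$-divergences, mutual information and Bayes risks. Only Hellinger transforms and combinations of Kullback-Leibler divergences are always separable. If $h$ is an exponential polynomial with real exponents, then $O(N\log N)$ random parallel tests still determine the scores of all $2^N$ subsets of $N$ features. For the other exponential polynomials, polynomially many parallel tests suffice and quadratically many are needed. For every remaining $h$, the scores can be prescribed freely within an open set, and finding the best $d$ features takes $\Omega\big(\binom Nd\big)$ tests, even sequentially. Mutual information and classification accuracy are of this last kind.

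## 1 Introduction

*Feature selection* asks for a small subset of $N$ features from which a class label can be predicted well. Most methods see the data through *tests*. A test names a subset $T$ and returns a score $s(T)$, such as a divergence between the classes (a *filter*) or the performance of a classifier (a *wrapper*). Zhou et al. [18] proposed to draw all tests at random and run them in parallel, as in group testing. They proved that $O(C^{-2}\log N)$ tests identify a set $F$ when a score with values in $[0,1]$ is *$C$-separable*. This means that a feature in $F$ beats a feature outside $F$ by at least $C$, whichever other features are present.

Their examples of separable scores rest on the *naive Bayes* assumption that the features are independent given the label. This is enough for the Kullback-Leibler (KL) divergence, while for mutual information (MI) they add a further hypothesis. The difference suggests a question. *For which scores does naive Bayes imply separability, and for which does it allow the best features to be found from few tests by any method at all?*

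Earlier work gives examples at both extremes. Toussaint [17] and Cover [6] showed that, for classification error, the best pair of conditionally independent features need not consist of the two best features. Cover and Van Campenhout [7] realized every monotone ordering of subsets, and Chen and Waggoner [5] proved exponential query lower bounds, but neither result imposes conditional independence. Under naive Bayes, MI is submodular, so greedy selection approximates it within $1-1/e$ [11]. At the other extreme, additive measures of information were characterized in [12, 14]. Most recently, Cruz, Calmon and Yu [8] proved that an $f$-divergence between product distributions is a function of the marginal divergences only for power divergences and combinations of the two KL divergences. Their theorem does not say how the remaining divergences behave on products.

We find that the behavior is governed by the span of the translates of one function. Log-likelihood ratios of independent features add, so a score is a linear functional evaluated on a convolution product. Either this functional sees only finitely many parameters of each feature, or it can be made to take unrelated values on all subproducts.

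**Technical contributions** We place every score generated by a continuous function $h$ of the log-likelihood ratios in one of four classes.

1. *Hellinger transforms and combinations of KL divergences* are separable in every naive Bayes model, and no other score is. For two classes this is the list in [8]. We derive it from an ordinal hypothesis, for any number of classes.
2. For *other exponential polynomials with real exponents*, separability can fail. Nevertheless, the random design of [18] with $O(N\log N)$ tests determines every score.
3. For *exponential polynomials with a non-real exponent*, tests of bounded size determine every score, but parallel selection needs $\Omega(N^2)$ tests.
4. For *all other functions*, subsets of each size can be ranked in any order, and selection requires exhaustive search.

The fourth statement is the main theorem. For the usual wrappers in that class, we also show that exhaustive search is needed to approximate the least risk within any fixed factor.

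## 2 Scoring Functions under Naive Bayes

**The general setting** The label $Y$ takes values in $\{0,\dots,k\}$, where $k\ge1$ is fixed. A *model* consists of features $X_1,\dots,X_N$ that are independent given $Y$, have finite alphabets, and have positive class-conditional probabilities. For $T\subseteq[N]$, let $P_y^T$ be the law of $X_T$ given $Y=y$.

An algorithm knows the scoring rule and learns about the model only through the exact scores of its tests. It may be randomized. It is *parallel* if it chooses all tests in advance, and *sequential* if it may use earlier scores.

**The scoring function** A continuous *generator* $h:\mathbb R^k\to\mathbb R$ defines the score

$$s(T)=\sum_\omega P_0^T(\omega)\;h\!\left(\log\frac{P_1^T(\omega)}{P_0^T(\omega)},\dots,\log\frac{P_k^T(\omega)}{P_0^T(\omega)}\right).\tag{1}$$

For $k=1$, the $f$-divergences are obtained from $h(x)=\phi(e^x)$ with $\phi$ convex. Once a prior is fixed, (1) also covers the expectation of any continuous function of the posterior, and hence MI and Bayes risks. We do not rescale scores to $[0,1]$, since this changes no comparison.

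**Definition 2.1** (Separability [18]). The score $s$ is *$C$-separable for $F$* if $s(T\cup\{f\})-s(T\cup\{g\})\ge C$ whenever $f\in F$, $g\notin F$ and $T\subseteq[N]\setminus\{f,g\}$. *Separable* means $0$-separable.

**Definition 2.2** (Rank). The *rank* of $h$ is the dimension of the span of its translates $h(\cdot+x)$, $x\in\mathbb R^k$.

By a classical theorem [2, 9], a continuous function has finite rank if and only if it is an *exponential polynomial*

$$h(x)=\sum_{\theta\in\Theta}Q_\theta(x)\,e^{\langle\theta,x\rangle},\tag{2}$$

where $\Theta\subset\mathbb C^k$ is finite and the $Q_\theta$ are nonzero complex polynomials. This representation is unique. We say that $h$ *oscillates* if $\Theta\not\subset\mathbb R^k$.

**Necessary and sufficient conditions for separability** If the features outside $F$ are pure noise, every $f$-divergence is separable by the data processing inequality. Once they may carry information, few scores remain. All proofs are in the supplementary material.

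**Theorem 2.3.** *For a generator $h$, the following are equivalent.*

*(i) In every model and for every $d$, the score is separable for any set of $d$ features with the largest individual scores.*

*(ii) In every model with three features, the score is separable for some $F$ with $0<|F|<3$.*

*(iii) One of the following formulas holds in all models, with real constants depending only on $h$ and with $\sum_y\theta_y=1$:*

$$s(T)=c_0+c\sum_\omega\prod_{y=0}^kP_y^T(\omega)^{\theta_y},\qquad s(T)=c_0+\sum_{y\ne y'}\beta_{yy'}\,KL(P_y^T\|P_{y'}^T).$$

**Test design and feature identification** Parallel selection can succeed without separability. Call a family of tests *determining* if any two models whose scores agree on the family have the same scores on all subsets. Such a family identifies the best subsets of every size.

**Theorem 2.4.** *Let $h\neq0$ have finite rank $r$, and let $N\ge2$.*

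*(a) The tests of size at most $2r-1$ form a determining family.*

*(b) Suppose $h$ does not oscillate, and let $p,\delta\in(0,1)$. Draw $t$ tests by including each feature in each test independently with probability $p$. They form a determining family with probability at least $1-\delta$, provided that*

$$t\ge K\,\big(N\log N+\log(1/\delta)\big),$$

*where $K$ depends only on $r$ and $p$.*

*(c) Suppose $h$ oscillates. For every parallel algorithm with $t$ tests, there is a model in which it finds a best pair with probability at most $t/\binom N2+1/(N-1)$.*

In (b), one draw works for all models at once, and no margin is assumed. Without a margin, even additive scores such as KL need $\Omega(N/\log N)$ tests to find a best subset of a prescribed size [3]. The theorem counts tests only, and does not provide an efficient or numerically stable decoder. The exact exponent in the oscillating case is left open.

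**Scores of infinite rank** For every other generator, conditional independence imposes no equation on the scores of the nonempty subsets.

**Theorem 2.5.** *Let $h$ have infinite rank. For every $N$ there are numbers $c_1,\dots,c_N$ and $\varepsilon>0$ such that, for any choice of $v_T\in[-\varepsilon,\varepsilon]$, some model satisfies*

$$s(T)=c_{|T|}+v_T\qquad\text{for all }\emptyset\ne T\subseteq[N].$$

*Moreover, if a second generator $h'$ of finite rank is given in advance, the constants and models can be chosen so that its score depends only on $|T|$.*

**Corollary 2.6.** *Let $h$ have infinite rank.*

*(a) For each size, choose any strict ordering of the subsets of that size. A single model realizes all these orderings.*

*(b) Let $1\le d\le N$. For every sequential algorithm with at most $t$ tests, there is a model in which it finds a best subset of size $d$ with probability at most $(t+1)/\binom Nd$.*

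Thus the best subsets of all sizes can be found with polynomially many tests if and only if $h$ is an exponential polynomial. They can be found with $o(N^2)$ parallel tests if and only if, in addition, $h$ does not oscillate.

The models in Theorem 2.5 use large alphabets, and we do not estimate $\varepsilon$. For common wrappers, Theorem 3.2 replaces these small differences by arbitrarily large ratios.

## 3 Results for standard scores

### 3.1 Filters

Fix a prior $\pi$ with positive entries. Write $x_0=0$ and $m(x)=\sum_y\pi_ye^{x_y}$.

**Table 1:** Classification of some scores. The first four rows have two classes.

| Score | Generator | Class |
|---|---|---|
| KL divergence | $xe^x$ | 1: always separable |
| Squared Hellinger distance | $(e^{x/2}-1)^2$ | 1: always separable |
| Symmetrized $\chi^2$ divergence | $e^{2x}+e^{-x}-2$ | 2: $O(N\log N)$ parallel tests |
| $f$-divergence with $\phi(u)=u^2(2+\cos\log u)-3$ | $e^{2x}(2+\cos x)-3$ | 3: polynomial, at least quadratic |
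| Bayes accuracy | $\max_y\pi_ye^{x_y}$ | 4: exhaustive search |
| Mutual information | $\sum_y\pi_yx_ye^{x_y}-m\log m$ | 4: exhaustive search |
| Gini purity | $\sum_y\pi_y^2e^{2x_y}/m$ | 4: exhaustive search |

The last three rows follow because exponential polynomials extend to entire functions. The generator of accuracy is not differentiable. If $m\log m$ had an entire extension, differentiating in $x_1$ would give one for $\log m$, although $m$ has complex zeros. Finally, $m$ has a zero at which all $e^{x_y}$ are real, and the numerator of the Gini generator is positive there.

### 3.2 Wrappers

Let $k=1$ and fix the prior. The least risk of a loss, over all classifiers that use $X_T$, has the form

$$R(T)=\mathbb E\,G\big(P(Y=1\mid X_T)\big).$$

Up to a constant factor, $G(u)$ is $\sqrt{u(1-u)}$ for exponential loss, $\min(u,1-u)$ for zero-one and hinge loss, $u(1-u)$ for squared loss, and the binary entropy for logistic loss [13]. With the score $-R$, exponential loss is in class 1 and the other four losses are in class 4.

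A remark after Proposition 2.6 of [18] states that separability of KL carries over to logistic regression. The logistic risk corresponds to MI, however, and the two scores can disagree completely.

**Proposition 3.1.** *For every $F$ with $0<|F|<N$, there are a two-class model and $C>0$ such that KL is $C$-separable for $F$, while MI is $C$-separable for $[N]\setminus F$.*

The next theorem applies to zero-one, hinge, squared and logistic loss.

**Theorem 3.2.** *Let $G$ be continuous on $[0,1]$ and positive on $(0,1)$, with $G(u)=o\big(\sqrt{u(1-u)}\big)$ at both endpoints. For every $N$ and $L>1$ there are $c_1,\dots,c_N>0$ such that, for any choice of $v_T\in[1,L]$, some two-class model has*

$$R(T)=c_{|T|}\,v_T\qquad\text{for all }\emptyset\ne T\subseteq[N].$$

*Consequently, suppose that in every model an algorithm returns, with probability at least $1/2$, a subset of size $d$ whose risk is less than $L$ times the least risk at that size. Then it makes at least $\frac12\binom Nd-1$ tests in the worst case.*

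The risks in this construction are small, so it is consistent with the greedy guarantee for MI [11].

## References

[1] J. M. Almira. On Popoviciu-Ionescu functional equation. *Ann. Math. Silesianae* 30, 2016.

[2] P. M. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. AMS* 15, 1964.

[3] M. Babaioff, S. Dobzinski and R. Kupfer. Simplicity in auctions revisited: the primitive complexity. arXiv:2207.09853, 2022.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* 36, 1989.

[5] Y. Chen and B. Waggoner. Informational substitutes. *FOCS*, 2016. arXiv:1703.08636.

[6] T. M. Cover. The best two independent measurements are not the two best. *IEEE Trans. Syst. Man Cybern.* 4, 1974.

[7] T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* 7, 1977.

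[8] R. Cruz, F. P. Calmon and Q. Yu. A complete characterization of tensorizable $f$-divergences. arXiv:2608.28556, 2026.

[9] M. Engert. Finite dimensional translation invariant subspaces. *Pacific J. Math.* 32, 1970.

[10] D. Kazhdan and T. Ziegler. Properties of high rank subvarieties of affine spaces. *Geom. Funct. Anal.* 30, 2020.

[11] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[12] X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.

[13] X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Ann. Statist.* 37, 2009.

[14] L. Pomatto, P. Strack and O. Tamuz. The cost of information: the case of constant marginal costs. *Amer. Econ. Rev.* 113, 2023.

[15] L. Rónyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. AMS* 14, 2001.

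[16] M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.

[17] G. T. Toussaint. Note on optimal selection of independent binary-valued features for pattern recognition. *IEEE Trans. Inform. Theory* 17, 1971.

[18] Y. Zhou, U. Porwal, C. Zhang, H. Ngo, X. Nguyen, C. Ré and V. Govindaraju. Parallel feature selection inspired by group testing. *NIPS*, 2014.

# Supplementary Material

## A Proofs for Section 2

### A.1 Features as measures

Let $\mathcal A$ be the commutative algebra of finitely supported signed measures on $\mathbb R^k$, with convolution as product and unit $1=\delta_0$. For a subgroup $\Lambda$, let $\mathcal A_\Lambda$ consist of the measures supported on $\Lambda$. If $\Lambda=\tau\mathbb Z^k$, this is the ring of Laurent polynomials in $z_j=\delta_{\tau e_j}$, $1\le j\le k$. We abbreviate $\prod_{i\in T}a_i$ to $a_T$. With the convention $x_0=0$, put

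$$\ell(a)=\int h\,da,\qquad \chi_y(a)=\int e^{x_y}\,da,\qquad \mathcal I=\bigcap_{y=0}^k\ker\chi_y .$$

Each $\chi_y$ is multiplicative, so $\mathcal I$ is an ideal. The algebra acts on linear functionals by $(a\lambda)(b)=\lambda(ab)$.

Represent a feature by the law $\mu$, given $Y=0$, of its vector of log-likelihood ratios. Then $\mu\ge0$ and $\chi_y(\mu)=1$ for all $y$. Conversely, any such $\mu\in\mathcal A$ arises from the feature with $P_y(x)=e^{x_y}\mu(\{x\})$ on the support of $\mu$. We therefore call these measures *features*. By conditional independence, (1) becomes

$$s(T)=\ell(\mu_T).$$

**Lemma A.1.** *Let $\Lambda$ be $\tau\mathbb Z^k$ or $\mathbb R^k$, let $\Sigma\subset\Lambda$ be finite, and let $b_0,\dots,b_k>0$. Some nonnegative $a\in\mathcal A_\Lambda$ has $\chi_y(a)=b_y$ for all $y$ and has $\Sigma$ in its support.*

*Proof.* Consider the convex cone generated by the vectors $u(x)=(1,e^{x_1},\dots,e^{x_k})$, $x\in\Lambda$. Its closure contains every coordinate vector, as one sees by sending one coordinate of $x$ to $+\infty$, or all of them to $-\infty$. So the cone contains the open positive orthant. In particular it contains $b-\eta\sum_{x\in\Sigma}u(x)$ for small $\eta>0$. □

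Hence, for each $\sigma\in\mathcal I$, some feature $\nu$ has support containing that of $\sigma$, and $\nu+\eta\sigma$ is a feature for small $\eta$. It follows that $\mathcal I$ is spanned by the elements $\nu-1$, with $\nu$ a feature. Also, two generators with the same scores differ by a linear combination of the functions $e^{x_y}$. This shows that the third and fourth rows of Table 1 are not in class 1.

### A.2 Proof of Theorem 2.3

Under (iii), $s(T)-c_0$ is either additive or a constant times a product of positive numbers indexed by $T$. In both cases $s(T\cup\{f\})-s(T\cup\{g\})$ is a positive multiple of $s(\{f\})-s(\{g\})$. This gives (i), which implies (ii).

Assume (ii). Suppose that some feature $\nu$ and some $\sigma\in\mathcal I$ satisfy $\ell(\sigma)>0>\ell(\sigma\nu)$. After mixing $\nu$ with a small amount of a feature from Lemma A.1, we may assume that its support contains that of $\sigma$. For small $\eta>0$, the features $\mu_i=\nu+i\eta\sigma$, $i=1,2,3$, have

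$$s(\{i\})=\ell(\nu)+i\eta\,\ell(\sigma),\qquad s(\{i,j\})=\ell(\nu^2)+(i+j)\eta\,\ell(\sigma\nu)+O(\eta^2).$$

Of any two features, the larger index wins alone and loses in the presence of the third. This contradicts (ii).

If $\ell$ vanishes on $\mathcal I$, the score is constant and (iii) holds. Otherwise, the previous paragraph shows that $\nu\ell$ is a scalar multiple of $\ell$ on $\mathcal I$ for every feature $\nu$. By linearity, the same holds for $\sigma'\ell$ with $\sigma'\in\mathcal I$. By symmetry, there is then a constant $\kappa$ with

$$\ell(\sigma\sigma')=\kappa\,\ell(\sigma)\ell(\sigma')\qquad(\sigma,\sigma'\in\mathcal I).$$

*Case $\kappa\ne0$.* The functional $\kappa\ell$ is multiplicative on $\mathcal I$. Choose $\sigma_0\in\mathcal I$ with $\kappa\ell(\sigma_0)=1$ and set $\chi(a)=\kappa\ell(a\sigma_0)$. Then $\chi(1)=1$, $\chi=\kappa\ell$ on $\mathcal I$, and

$$\chi(a)\chi(b)=\kappa\ell(ab\sigma_0^2)=\chi(ab).$$

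The function $x\mapsto\chi(\delta_x)$ is real, continuous and multiplicative, so it equals $e^{\langle\theta,x\rangle}$ for some $\theta\in\mathbb R^k$. Every feature $\mu$ satisfies $\ell(\mu)=\ell(1)+(\chi(\mu)-1)/\kappa$. This is the first formula in (iii), with $\theta_0=1-\sum_{y\ge1}\theta_y$.

*Case $\kappa=0$.* Let $\Lambda=n^{-1}\mathbb Z^k$. The kernels $\mathfrak m_y$ of the $\chi_y$ are distinct maximal ideals of $\mathcal A_\Lambda$. Therefore $\ell$ vanishes on $(\bigcap_y\mathfrak m_y)^2=\bigcap_y\mathfrak m_y^2$. This ideal consists of the Laurent polynomials that vanish, with their first derivatives, at $k+1$ points.

So on $\Lambda$, the function $h$ is a linear combination of the functions $e^{x_y}$ and $x_je^{x_y}$, for $0\le y\le k$ and $1\le j\le k$. These are linearly independent on $\mathbb Z^k$, so the coefficients do not depend on $n$. By continuity the identity holds on $\mathbb R^k$. The second formula follows from

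$$\int x_je^{x_y}\,d\mu_T=KL(P_y^T\|P_0^T)-KL(P_y^T\|P_j^T).\qquad\square$$

### A.3 Proof of Theorem 2.4

Let $\mathcal B=\mathcal A/\{a:a\ell=0\}$. This algebra has dimension $r$, and $\ell$ is well defined on it. Write $\hat a(\theta)=\int e^{\langle\theta,x\rangle}da$. The functional $a\ell$ has generator $\int h(\cdot+x)\,a(dx)$, and this operation acts on each term of (2) by

$$Q\,e^{\langle\theta,\cdot\rangle}\longmapsto\big(\hat a(\theta)Q+\text{terms of lower degree}\big)\,e^{\langle\theta,\cdot\rangle}.\tag{3}$$

*Part (a).* We use a spanning argument familiar from weighted automata [16]. Given models $(\mu_i)$ and $(\mu_i')$, let $g_i$ be the image of $(\mu_i,\mu'_i)$ in $\mathcal B\times\mathcal B$. The difference of their scores is $\Delta(T)=\lambda(g_T)$, where $\lambda(a,a')=\ell(a)-\ell(a')$.

For $Z\subseteq[N]$, put $V=\operatorname{span}\{g_S:S\subseteq Z\}$. Start with $Z=\emptyset$, and add an index $i\notin Z$ whenever $g_iV\not\subseteq V$. Each step increases $\dim V$, so the process stops with $|Z|\le2r-1$. At that point $g_iV\subseteq V$ for all $i\notin Z$, so $V$ contains every $g_T$. If $\Delta\not\equiv0$, then $\lambda$ is nonzero on $V$, and $\Delta(S)\ne0$ for some $S\subseteq Z$.

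*Part (b).* A feature $\mu$ has $\hat\mu(\theta)>0$ for real $\theta$. By (3), multiplication by $\mu$ is injective on $\mathcal B$. Hence $g_UV=V$ for every $U\subseteq[N]\setminus Z$. If $\Delta\not\equiv0$, then for each such $U$ some $S\subseteq Z$ has $\Delta(S\cup U)\ne0$. A random test therefore satisfies

$$\mathbb P[\Delta(T)\ne0]\ge\alpha:=\min(p,1-p)^{2r-1}.$$

It remains to treat all pairs of models at once. Each $\Delta(T)$ is a polynomial of degree at most $N$ in the $n=2rN$ coordinates of $g_1,\dots,g_N$. By [15], any $v$ such polynomials have at most $\binom{vN+n}{n}\le(vN+1)^n$ patterns of zeros. So the VC dimension $v$ of the family of sets $\{T:\Delta(T)\ne0\}$ satisfies $2^v\le(vN+1)^{2rN}$, which gives $v=O_r(N\log N)$.

By the $\varepsilon$-net theorem [4], a sample of size $O\big(\alpha^{-1}(v\log(2/\alpha)+\log(1/\delta))\big)$ meets all sets of the family that have measure at least $\alpha$, with probability at least $1-\delta$. Such a sample is determining.

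*Part (c).* Let $h_*$ be the sum of the terms of (2) with non-real exponents, and let $\ell_*$ be its functional. By uniqueness in (2), $h_*$ is real and nonzero. Let $D$ bound the degrees of the $Q_\theta$. For each non-real $\theta\in\Theta$, choose $w_\theta\in\mathbb R^k$ such that $e^{\langle\theta,w_\theta\rangle}$ is a negative real number. Let $\Theta'$ consist of the real exponents of $h$ together with $0,e_1,\dots,e_k$. Define

$$\nu_0=\prod_{\theta\in\Theta\setminus\mathbb R^k}\big(1-e^{-\langle\theta,w_\theta\rangle}\delta_{w_\theta}\big)^{D+1},\qquad \rho=\prod_{\theta\in\Theta'}\big(1-\nu_0/\hat\nu_0(\theta)\big)^{D+1}.$$

The measure $\nu_0$ is nonnegative and has $0$ in its support, so the denominators are positive. Also $\rho\in\mathcal I$. By (3), $\nu_0$ annihilates $h_*$ and $\rho$ annihilates $h-h_*$. Since $\rho-1$ is a multiple of $\nu_0$,

$$\rho\ell=\rho^2\ell=\ell_*,\qquad \nu_0\rho\ell=0.\tag{4}$$

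A real continuous function of rank one is a multiple of a real exponential, so $h_*$ has rank at least two. Thus there are $a,b\in\mathcal A$ with $\ell_*(b)=0$ and $\ell_*(ab)=1$. By Lemma A.1, we can multiply $\nu_0$ by a nonnegative measure to obtain a feature $\nu$ whose support contains those of $\rho a$ and $\rho b$.

Choose distinct $i,j\in[N]$ uniformly at random. For a small fixed $\eta>0$, put $\mu_i=\nu+\eta\rho a$ and $\mu_j=\nu+\eta\rho b$, and let all other features be $\nu$. By (4),

$$s(T)=\ell(\nu^{|T|})+\eta\,\ell_*(a)\,\mathbf 1[T=\{i\}]+\eta^2\,\mathbf 1[T=\{i,j\}].$$

The unique best pair is $\{i,j\}$. Fix the algorithm's random choices. It tests this pair with probability at most $t/\binom N2$. Otherwise its output is a fixed function of $i$, and that function equals $\{i,j\}$ with probability at most $1/(N-1)$. Averaging proves the claim. □

### A.4 Proof of Theorem 2.5 and Corollary 2.6

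We first reduce to a lattice. The following lemma is a variant of Popoviciu's characterization of exponential polynomials by Hankel determinants; see [1].

**Lemma A.2.** *If $h$ has infinite rank, there are a lattice $\Lambda=\tau\mathbb Z^k$ and a variable $z=z_j$ such that $q\ell$ is nonzero on $\mathcal A_\Lambda$ for every nonzero $q\in\mathbb R[z]$.*

*Proof.* Suppose not. For $\Lambda=\tau\mathbb Z^k$, let $\mathcal B_\tau$ be the quotient of $\mathcal A_\Lambda$ by the radical of the bilinear form $\ell(ab)$. Each $z_j$ is an algebraic unit in $\mathcal B_\tau$, so $r(\tau)=\dim\mathcal B_\tau$ is finite. It equals the rank of the matrix $(h(x+x'))_{x,x'\in\Lambda}$.

The sets $\{\tau>0:r(\tau)\le r_0\}$ are closed in $(0,\infty)$, because they are defined by the vanishing of minors. By Baire's theorem, one of them contains an interval. That set is stable under positive integer multiples, so it contains all large $\tau$. Fix this $r_0$.

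Now fix any $\tau$. The complex roots of the minimal polynomial of $z_j$ in $\mathcal B_\tau$ are nonzero. For all but finitely many primes $n$, the map $w\mapsto w^n$ is injective on these roots, and its derivative does not vanish there. Hermite interpolation of its local inverses then expresses $z_j$ as a polynomial in $z_j^n$ within $\mathcal B_\tau$. The coefficients can be replaced by their real parts.

It follows that $\mathcal A_{n\Lambda}$ maps onto $\mathcal B_\tau$ for all large primes $n$, and so $r(\tau)=r(n\tau)\le r_0$. Thus all minors of order $r_0+1$ of $(h(x+x'))$ vanish at rational points. By continuity they vanish everywhere, and $h$ has finite rank. □

Fix $\Lambda$ and $z$ from the lemma. Call a functional $\lambda$ on $\mathcal A_\Lambda$ *torsion* if $q\lambda=0$ for some nonzero $q\in\mathbb R[z]$. The torsion functionals form a submodule. It contains the $\chi_y$ and the functional of every generator of finite rank, but it does not contain $\ell$.

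The next lemma is the main step. It is in the spirit of the universality of polynomials of high rank [10], although its proof is independent of that theory.

**Lemma A.3.** *Let $\lambda_1,\dots,\lambda_m$ be linearly independent over $\mathbb R$ modulo torsion, and let $0\ne q\in\mathbb R[z]$. For any $n\ge1$ and any real numbers $w_{j,J}$, there are $a_1,\dots,a_n\in q\mathcal A_\Lambda$ with*

$$\lambda_j(a_J)=w_{j,J}\qquad\text{for all }j\in[m]\text{ and }\emptyset\ne J\subseteq[n].$$

*Proof.* We use induction on $n$, for all $m$ at once. No nontrivial combination of the $\lambda_j$ vanishes on $q\mathcal A_\Lambda$, since it would be torsion. So some $b\in q\mathcal A_\Lambda$ has $\lambda_j(b)=w_{j,\{n\}}$ for all $j$. This settles $n=1$.

Let $n>1$. Modulo torsion, the $2m$ functionals $\lambda_j$ and $b\lambda_j$ generate a finitely generated torsion-free $\mathbb R[z]$-module. Such a module is free, so we may represent them by vectors of polynomials. Let $D$ bound the degrees of all their entries.

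The space $qz^{D+1}\mathbb R[z]$ is infinite-dimensional, so it contains some $g\ne0$ with $\lambda_j(g)=0$ for all $j$. Put $a_n=b+g$. Then $\lambda_j(a_n)=w_{j,\{n\}}$.

If $\lambda$ is a nontrivial real combination of the $\lambda_j$, its vector is nonzero. The vector of $a_n\lambda=b\lambda+g\lambda$ therefore has an entry of degree greater than $D$, so it is not a real combination of the vectors of the $\lambda_j$. Hence

$$\lambda_1,\dots,\lambda_m,\ a_n\lambda_1,\dots,a_n\lambda_m$$

are independent modulo torsion. Apply the induction hypothesis to them, with targets $w_{j,J}$ and $w_{j,J\cup\{n\}}$ for $\emptyset\ne J\subseteq[n-1]$. □

*Proof of Theorem 2.5.* Lemma A.3 produces signed measures, which we must turn into features. We add them to a background measure of full support, chosen beforehand, and truncate that measure at the end.

*Step 1: the background.* Let $W(x)=1+\max\{|h(x')|:|x'|\le(N+1)|x|\}$. For signed measures on $\Lambda$, put $\|\nu\|=\int W\,d|\nu|$. A sum of at most $N+1$ vectors has length at most $N+1$ times the largest of their lengths. Hence

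$$|\ell(\nu_0\cdots\nu_j)|\le\|\nu_0\|\cdots\|\nu_j\|\qquad(j\le N),\tag{5}$$

with absolute convergence whenever the norms are finite.

Enumerate $\Lambda$. By Lemma A.1, there is a feature $\beta_n\in\mathcal A_\Lambda$ whose support contains the $n$th point. Choose $\alpha_n>0$ with $\sum\alpha_n\le1/2$ and $\sum\alpha_n\|\beta_n\|<\infty$. The features

$$\mu^{(M)}=1+\sum_{n\le M}\alpha_n(\beta_n-1)$$

converge in norm to a measure $\mu$ that is positive at every point of $\Lambda$. For $0\le j\le N$, define $c_j=\ell(\mu^j)$ and $\ell_j(a)=\ell(a\mu^j)$.

*Step 2: one parameter for each subset.* From $\ell_0,\dots,\ell_N$, select a maximal family $\lambda_1=\ell,\lambda_2,\dots,\lambda_m$ that is independent modulo torsion. Write each $\ell_j$ as a real combination of this family plus a torsion functional, and let $\gamma_j$ be the coefficient of $\lambda_1$. Then $\gamma_0=1$. Choose a nonzero $q\in\mathbb R[z]$ that annihilates these torsion parts, all the $\chi_y$, and the functional $\ell'$ of $h'$.

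Let $\Omega=\{(i,S):i\in S\subseteq[N]\}$. For nonempty $S$, call $\{(i,S):i\in S\}$ a *block*. Apply Lemma A.3 with index set $\Omega$, prescribing the value $1$ for $\lambda_1$ on each block and $0$ in all other cases. This gives elements $a_{i,S}\in q\mathcal A_\Lambda\subseteq\mathcal I$ such that, for nonempty $J\subseteq\Omega$,

$$\ell_j(a_J)=\gamma_j\,\mathbf 1[J\text{ is a block}].\tag{6}$$

For a real vector $u=(u_S)_{S\ne\emptyset}$, put

$$\sigma_i=\sum_{S\ni i}\pm|u_S|^{1/|S|}a_{i,S},$$

where the sign is that of $u_S$ if $i=\min S$, and is positive otherwise. Then $\sigma_i$ is continuous in $u$ and vanishes at $u=0$. Expanding the product and using (6),

$$\ell\Big(\prod_{i\in T}(\mu+\sigma_i)\Big)=c_{|T|}+w_T,\qquad w_T:=\sum_{\emptyset\ne S\subseteq T}\gamma_{|T|-|S|}\,u_S .$$

The linear map $u\mapsto w$ is triangular with unit diagonal, so we may use $w$ as the parameter.

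*Step 3: positivity and finite alphabets.* All the $\sigma_i$ are supported on one finite set $\Sigma$. Choose $\varepsilon>0$ so that $|\sigma_i|\le\mu/2$ pointwise whenever $\|w\|_\infty\le2\varepsilon$. For large $M$ we have $\mu^{(M)}\ge\mu/2$ on $\Sigma$, so the measures $\mu_i=\mu^{(M)}+\sigma_i$ are features. Their scores are

$$s(T)=c_{|T|}+w_T+E_T(w),$$

where $E$ is continuous. By (5), $E$ tends to zero uniformly on the cube $\|w\|_\infty\le2\varepsilon$ as $M\to\infty$. Fix $M$ so that $\|E\|_\infty\le\varepsilon$ there.

If $\|v\|_\infty\le\varepsilon$, the map $w\mapsto v-E(w)$ sends the cube into itself. Brouwer's theorem gives a fixed point, at which $s(T)=c_{|T|}+v_T$. Finally, $q\ell'=0$ implies $\ell'(\mu_T)=\ell'\big((\mu^{(M)})^{|T|}\big)$, which depends only on $|T|$. □

*Proof of Corollary 2.6.* For (a), choose the $v_T$ in the required orders.

For (b), choose $F$ uniformly among the subsets of size $d$, and take $v_T=\varepsilon\mathbf 1[T=F]$. Fix the algorithm's random choices and run it on the model with $v=0$. It tests at most $t$ subsets and outputs one. Unless $F$ is among these, its run on the model for $F$ is identical and its output is wrong. Averaging proves the bound. □

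## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Apply Theorem 2.5 with $h$ generating MI, $h'$ generating KL, and $v_T=\varepsilon|T\setminus F|/N$. Then MI is $(\varepsilon/N)$-separable for $[N]\setminus F$, and all features have the same KL score.

Fix a feature $\beta\ne1$, and replace $\mu_f$ by $\mu_f\,(1-\eta+\eta\beta)$ for every $f\in F$. Since KL is additive, this raises the KL score of each feature in $F$ by the same positive amount. The MI scores are continuous in $\eta$, so both margins are positive for small $\eta>0$. □

### B.2 Proof of Theorem 3.2

Let $u(x)=\pi_1e^x/(\pi_0+\pi_1e^x)$, and put

$$\psi(x)=\sqrt{\pi_0\pi_1}\;\frac{G(u(x))}{\sqrt{u(x)(1-u(x))}}.$$

Then $\psi(0)>0$, and $\psi(x)\to0$ as $|x|\to\infty$. Allow zero probabilities for the moment. Since $G(0)=G(1)=0$,

$$R(T)=\sum_\omega\sqrt{P_0^T(\omega)P_1^T(\omega)}\;\psi\!\left(\log\frac{P_1^T(\omega)}{P_0^T(\omega)}\right),$$

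where the sum runs over outcomes that are possible in both classes.

Let $\Omega$ and its blocks be as in Section A.4. Choose real numbers $b_{i,S}$ such that a subset of $\Omega$ has sum zero exactly when it is a union of blocks. Such numbers exist because, on the space where all block sums vanish, the sum over any other subset is a nonzero linear form.

Let the parameters $w_S$ range over $[1/2,L+1/2]$. Give feature $i$ a symbol for each $S\ni i$, with probability

$$\eta\,(\zeta w_S)^{1/|S|}\,e^{\pm Mb_{i,S}/2},$$

taking the plus sign in class $1$ and the minus sign in class $0$. Put the remaining mass of each class on a symbol that occurs only in that class. For fixed $\zeta,M>0$, this is valid for all $w$ once $\eta>0$ is small. With $c_j=\psi(0)\zeta\eta^j$,

$$\frac{R(T)}{c_{|T|}}=\frac1{\psi(0)\zeta}\sum_{(S_i\ni i)_{i\in T}}\psi\Big(M\sum_{i\in T}b_{i,S_i}\Big)\prod_{i\in T}(\zeta w_{S_i})^{1/|S_i|},$$

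which does not depend on $\eta$. As $M\to\infty$, only the unions of blocks survive, and these correspond to the partitions $\mathcal P$ of $T$. The limit is

$$\sum_{\mathcal P}\zeta^{|\mathcal P|-1}\prod_{S\in\mathcal P}w_S=w_T+O(\zeta),$$

uniformly in $w$. Choose $\zeta$, then $M$, then $\eta$, so that $|R(T)/c_{|T|}-w_T|\le1/4$ for all $w$ and all nonempty $T$.

Next, mix each class-conditional law with a small fixed amount of the uniform law on its alphabet. All probabilities become positive. By uniform continuity, we can keep $R(T)/c_{|T|}=w_T+E_T(w)$ with $E$ continuous and $\|E\|_\infty\le1/2$. For $v_T\in[1,L]$, the map $w\mapsto v-E(w)$ sends the parameter cube into itself. At a fixed point, $R(T)=c_{|T|}v_T$.

For the lower bound, take $v_F=1$ and $v_T=L$ for all other $T$. The only acceptable output is $F$. Comparing with the model in which all $v_T=L$, as in Corollary 2.6(b), gives $(t+1)/\binom Nd\ge1/2$. □
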